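# The Joint Probability of Eigenvalue Number Fluctuations in Several Intervals of a Circular β-Ensemble Spectrum

Claude

*Autonomous unpublished manuscript*

We determine, up to a logarithmic error in the exponent, the probability that $m$ adjacent intervals contain exactly $n_1,\dots,n_m$ eigenvalues of the circular $\beta$-ensemble or of its bulk limit. For fixed $m$ and $\beta>0$ the estimate is uniform in the matrix size, the lengths and the occupation numbers. The proof uses a conformal map that places the Coulomb gas on the steps of a staircase.

Random matrices model the spectra of heavy nuclei, chaotic cavities and disordered conductors. These spectra are rigid: the number of levels in an interval seldom differs much from its mean. For one interval this is measured by the probability $E_\beta(n,s)$ of finding $n$ levels where $s$ are expected. Starting from Dyson's continuum approximation [1], Fogler and Shklovskii [2] derived, without rigorous control of the error,

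$$\ln E_\beta(n,s)=-\beta V_1-(1-\beta/2)V+O(\ln|n-s|).\tag{1}$$

Here $V_1$ and $V$ are the electrostatic energy and the voltage of the optimal density fluctuation, both given by elliptic integrals. Dyson [3] studied the same problem independently.

Several parts of Eq. (1) are now theorems about the bulk limit $\mathrm{Sine}_\beta$. Valkó and Virág [4] proved that

$$\ln E_\beta(0,s)=-\frac{\beta\pi^2s^2}{16}-\Big(1-\frac\beta2\Big)\frac{\pi s}{2}+\frac14\Big(\frac\beta2+\frac2\beta-3\Big)\ln s+O(1).\tag{2}$$

Liu and Zhang [5] obtained the expansion, with its constant term, for every fixed $n$. Holcomb and Valkó [6] proved a large deviation principle of speed $s^2$ for $n/s$ and found the leading term for overcrowding. Nikeghbali [7] gave precise asymptotics for $|n-s|=O(\ln s)$.

Less is known about several intervals. For $\beta=2$ there are asymptotics of gap probabilities and of the generating function at fixed arguments [8]. For general $\beta$ there are Fisher–Hartwig asymptotics for fixed arcs [9]. There is also the expansion of Borot and Guionnet [10] for fixed filling fractions, which needs macroscopic intervals and a noncritical equilibrium density.

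In this paper we prove Eq. (1), with a necessary correction of its error term, and extend it to the joint law of any fixed number of intervals. Some intervals may be empty, others overcrowded, others nearly typical, and their lengths may be of unrelated orders.

Let $\mathbb T=\mathbb R/N\mathbb Z$, $\theta=\beta/2$ and $g(z)=-\ln|2\sin(\pi z/N)|$. The circular $\beta$-ensemble consists of $N$ points of $\mathbb T$ with density proportional to $\exp[-\theta\sum_{i\ne l}g(x_i-x_l)]$. The *walls* $a_0<\dots<a_m<a_0+N$ divide $\mathbb T$ into arcs $I_j=(a_{j-1},a_j)$, $1\le j\le m$, and a remaining arc $I_0$. Let $s_j=|I_j|$. For nonnegative integers with $n_0+\dots+n_m=N$, let $E_\beta$ be the probability that each $I_j$ contains exactly $n_j$ points. Put

$$D=2+\sum_j\big(|n_j-s_j|+s_j^{-1}\big),\qquad n=n_1+\dots+n_m .$$

Let $\rho\ge0$ minimize $V_1$ subject to $\int_{I_j}\rho=n_j$, where

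$$V_1=\frac12\int\phi\,(\rho-1),\qquad \phi=g*(\rho-1),\qquad V=\int\rho\ln\rho .$$

We also allow $N=\infty$. This means the $\mathrm{Sine}_\beta$ process of unit density, which is the limit of the circular ensemble and the bulk limit of the Gaussian one [11]. In that case $g(x)=-\ln|x|$, the index $j=0$ is omitted from the arcs, and the admissible densities are locally in some $L^p$, $p>1$, with $\rho-1=O(x^{-2})$ and $\int(\rho-1)=0$.

**Theorem.** *For every $\beta>0$ and $m\ge1$ there is $C=C(\beta,m)$ such that, for all $N\le\infty$, all walls and all occupation numbers,*

$$-C\ln D-C\ln\ln(3+n)\ \le\ \ln E_\beta+\beta V_1+\Big(1-\frac\beta2\Big)V\ \le\ C\ln D.\tag{3}$$

*Moreover, for some real $p_j$ with sum zero,*

$$\rho(x)=\operatorname{Re}\Big[1+\frac\pi N\sum_{j=0}^m p_j\cot\frac{\pi(x-a_j)}N\Big]^{1/2},\qquad V=\frac12\int|\phi'|.\tag{4}$$

*For $N=\infty$ the bracket is $1+\sum_j p_j/(x-a_j)$.*

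Neither error term can be improved in general. Eq. (2) shows this for $\ln D$. For $m=1$, $N=\infty$ and $n=s\to\infty$ we have $V_1=V=0$ and $D\le3$, while $E_\beta$ is of order $(\ln s)^{-1/2}$ [7]. In their own regimes the expansions of Refs. [4,5,7–10] are finer than Eq. (3). What is new is a single estimate for all regimes and all their combinations.

The proof borrows several ideas. These are the renormalized field energy [12], transport to a reference ensemble [13], comb-type conformal maps [14], and restricted range inequalities for weighted polynomials [15]. The Gaussian comparison uses the martingale studied by Chhaibi and Najnudel [16]. Conformal comparison with the circle is also the method of Ref. [17] for gases on curves and in domains with corners.

We now derive Eq. (3), first for finite $N$. Constants $C,c>0$ depend only on $\beta$ and $m$. Functions and configurations are extended periodically, and integrals are over one period unless stated otherwise.

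We begin with the optimal density. Since $\int g=0$, we may put $\phi(z)=\int g(z-y)\rho(dy)$, also for complex $z$. A minimizer exists among measures by lower semicontinuity. It has no atoms and is unique by strict convexity. For $\operatorname{Im}z>0$ let

$$R(z)=\frac{\mathrm i}N\int\cot\frac{\pi(z-y)}N\,\rho(dy).$$

Then $\operatorname{Re}R>0$, $R(\mathrm i\infty)=1$, and $R=\rho-\mathrm i\phi'/\pi$ on the real axis. A *gap* is a component of the complement of the support of $\rho$.

**Lemma 1.** *Eq. (4) holds. If $n_j>0$, the set $B_j=I_j\cap\{\rho>0\}$ is an interval, on which $\phi$ equals a constant $\lambda_j$. The quantity $V$ and the lengths of all gaps are at most $D^C$, and*

$$|R(z)|\le D^C\big(1+\operatorname{dist}(z,\text{walls})^{-1/2}\big).\tag{5}$$

*Proof.* We use the variation of Ref. [18]. The flow of a smooth vector field $f$ vanishing at the walls preserves the constraints. Hence $\iint[f(x)-f(y)]\cot\frac{\pi(x-y)}N\rho(dx)\rho(dy)$ vanishes for such $f$, and for general $f$ it is a fixed real linear combination of the $f(a_j)$. Take $f(x)=\cot\frac{\pi(z-x)}N$ and use $\cot s\cot t=(\cot s-\cot t)\cot(t-s)-1$. This shows that $R^2$ is the bracket in Eq. (4). Its value at $\mathrm i\infty$ gives $\sum p_j=0$.

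Because $\operatorname{Re}R>0$, the zeros of $R^2$ are real, have order at most two, and do not lie in the interior of the support. Thus

$$\ln|R(z)|=-\sum_\zeta\gamma_\zeta\, g(z-\zeta),\tag{6}$$

where $\gamma_\zeta=-\frac12,\frac12,1$ at the poles, simple zeros and double zeros of $R^2$, respectively.

In a gap $\phi''>0$. So a gap either joins a pole to a simple zero, or joins two poles and contains one double zero. In both cases it ends at a wall, its exponents $\gamma_\zeta$ sum to zero, and $\phi$ decreases from the poles to the zero. It follows that $B_j$ is an interval. On it $\phi'=0$. Integrating Eq. (6) against $\rho$ gives $V=-\sum\gamma_\zeta\phi(\zeta)=\frac12\int|\phi'|$.

The energy of a density $1+U'$ is

$$\frac14\int_{\mathbb T}\int_{\mathbb R}\frac{[U(x)-U(y)]^2}{(x-y)^2}\,dy\,dx\le\frac\pi2\|U\|_2\|U'\|_2 .$$

As a trial function take $U(a_j)=\sum_{1\le l\le j}(n_l-s_l)$. Interpolate linearly on arcs shorter than $2D$. On the other arcs let $U$ go linearly to zero over a distance $D$ from each end. This gives $V_1\le D^C$.

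A gap of length $\ell$ contributes $\ell^2/4$ to the double integral, so $\ell\le D^C$. Pair the zeros and poles of each gap in Eq. (6), and recall that the walls are at least $1/D$ apart. This gives Eq. (5), and then $V=\frac\pi2\int_{\rm gaps}|R|\le D^C$. ∎

Let $\Theta$ be the primitive of $R$ with $\operatorname{Re}\Theta(a_0)=0$ and $\operatorname{Im}\Theta=-\phi/\pi$. It is injective in the upper half-plane because $\operatorname{Re}\Theta'>0$. It is continuous up to the real axis, $\Theta(z+N)=\Theta(z)+N$, and $|\operatorname{Im}\Theta(z)-\operatorname{Im}z|\le V$.

The image of $B_j$ is a horizontal *step* of length $n_j\ge1$. The image of a gap is one vertical *face*, or the two faces of a slit. So $\Theta$ maps the half-cylinder $\mathcal H=\mathbb T\times(0,\infty)$ onto the region $\mathcal D$ above a staircase.

We write $w=u+\mathrm iy$. The integers $k=\operatorname{Re}\Theta(a_j)$ will be called *cuts*. Let $d(u)$ be the distance to the nearest cut and $v(u)$ the height of the step at $u$. Between consecutive cuts put $T(w)=\Theta^{-1}(w+\mathrm iv(u))$, so that $T'=1/\rho$ on the real axis.

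By reflection, $T$ is univalent in the whole vertical strip between the two cuts, and Koebe's distortion theorems apply there. In particular, for an absolute $\sigma\in(0,\frac14)$,

$$\operatorname{Im}T(w)<\tfrac14\operatorname{dist}(T(w),\mathbb R\setminus B_j)\qquad\text{if }0<y\le\sigma d(u),\ T(u)\in B_j.\tag{7}$$

Let $S_r=T(\{d\ge r\})$. A configuration $u_1,\dots,u_N$, or its image $x_i=T(u_i)$, is called *clear* if all $d(u_i)\ge\frac1{16}$. With $P_w$ the Poisson kernel of the half-plane, let $q(w)=\sum_{i\in\mathbb Z}P_w(u_i)$. The next lemma reduces the problem to clear configurations.

**Lemma 2.** *There are a function $\omega\ge0$ on $\mathbb T$ and a measure $\mu$ on $\{y\ge\frac18\}$ of mass at most $C$ with the following properties. Every configuration satisfies $\sum_{i=1}^N\omega(u_i)\le\int q\,d\mu$. For all real $x_2,\dots,x_N$, the function $\Pi(z)=\exp[-\beta\sum_{l\ge2}g(z-x_l)]$ satisfies*

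$$\sum_{j:\,n_j>0}e^{\beta\lambda_j}\int_{I_j\setminus S_{1/16}}\Pi\,dx\le\int_{S_{1/16}}\Pi\,e^{\beta\phi}\,\omega(\operatorname{Re}\Theta)\,dx.\tag{8}$$

*Proof.* By symmetry it suffices to treat the left component of one set $I_j\setminus S_{1/16}$. Let $b$ be the left end of $B_j$, and put $k=\operatorname{Re}\Theta(b)$, $x_*=T(k+\frac12)$ and $\varepsilon=T'(k+\frac12)$.

First, $x_*-b\le C\varepsilon$. Indeed, a Brownian path from $k+\frac12+\mathrm i(v+\frac14)$ has probability at least $c$ of going around the left corner of the step to a point below the step, without meeting the step or the line $u=k+1$. Such a path leaves $\mathcal D$ through $\Theta((-\infty,b])$. So $(-\infty,b]$ subtends an angle at least $c$ at $T(k+\frac12+\frac{\mathrm i}4)$, a point within $C\varepsilon$ of $x_*$.

For $x$ in our component put $t=1+|x-b|/\varepsilon$. Let $z=x+\mathrm i\varepsilon$ if $x\ge b-\varepsilon$, and $z=x+\mathrm i(b-x)/4$ otherwise. The hyperbolic distance from $z$ to $x_*+\mathrm i\varepsilon$ is at most $C+C\ln t$. By Koebe's theorem and the Schwarz–Pick lemma for $R$, we have $|R(z)|\le Ct^C/\varepsilon$. We claim that

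$$\phi(z)\ge\lambda_j+ct-C.\tag{9}$$

In the first case $t\le C$, and we integrate $|\nabla\phi|=\pi|R|\le C/\varepsilon$ from $x_*$ to $z$. In the second case $b$ is not a wall, so $\phi'(b)=0$ and

$$\phi(z)-\lambda_j=\int_{\mathbb R}\Big[p-\tfrac12\ln\big((1+p)^2+p^2/16\big)\Big]\rho(y)\,dy,\qquad p=\frac{x-b}{b-y}.$$

On the support $p\ge-1$. Hence $e^{2p}\ge1+2p+(1+e^{-2})p^2$, and the integrand is nonnegative. On $[b,x_*]$, which has mass $\frac12$, it is at least $ct-C$. This proves Eq. (9). Since $\Pi(x)\le\Pi(z)$, we obtain

$$e^{\beta\lambda_j}\Pi(x)\le Ce^{-ct}F(z),\qquad F=\Pi e^{\beta\phi}.$$

Now fix $r\in[\frac18,\frac14]$. Regard $\mathbb C/N\mathbb Z$, with its two ends added, as a sphere. Let $G$ be the Green function of the complement of $S_r$, and $\varpi$ the harmonic measure seen from $z$. For real $y$ we claim that $G(z,y)\le C+C\ln t$.

Up to a constant, $G(\cdot,y)$ is the $g$-potential of a difference of two probability measures on $\mathbb T$. Its gradient at height $\eta$ is therefore at most $2/\eta$. It is also nonnegative and harmonic in the upper half-plane, and it vanishes on $[x_*-2c\varepsilon,x_*+2c\varepsilon]$. The Poisson representation gives $G\le\frac53\eta\,\partial_\eta G\le\frac{10}3$ at $x_*+\mathrm i\eta$, $\eta=c\varepsilon$. Integrating the gradient proves the claim.

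The function $\ln F$ is subharmonic off the support of $\rho$, including at the two ends. The Riesz decomposition and Eq. (6) give

$$\ln F(z)\le\int\ln F\,d\varpi+\beta\int G(z,y)\rho(y)\,dy,\qquad \int\ln\rho\,d\varpi=\ln|R(z)|+\sum_\zeta\gamma_\zeta G(z,\zeta).$$

The mass of $\rho$ outside $S_r$ is bounded. Jensen's inequality now yields

$$e^{\beta\lambda_j}\Pi(x)\le\frac{Ct^Ce^{-ct}}{\varepsilon}\int\frac F\rho\,d\varpi=\frac{Ct^Ce^{-ct}}{\varepsilon}\int_{S_r}F(x')\,\frac{d\varpi}{du}\,dx',$$

where $u=\operatorname{Re}\Theta(x')$. The prefactor has bounded integral over $x$. Integrating over $x$ and averaging over $r$ gives Eq. (8) and defines $\omega$.

It remains to bound $d\varpi/du$, which is given by the normal derivatives of $G(T(\cdot),z)$. Since $\operatorname{Re}z\notin S_{1/16}$, Koebe's theorem shows that this function has no pole within distance $c\,d(u)$ of any $u$ with $d(u)\ge r$. We apply the boundary Harnack inequality in a half-disc. Where $d(u)-r\ge c$ it gives

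$$d\varpi/du\le C\int_{\mathbb R} P_{u'+\mathrm id(u')}(u)\,\varpi(du').$$

Where $0<d(u)-r<c$, we first open the slit by a square root and obtain $d\varpi/du\le C(d(u)-r)^{-1/2}$. The average of this last bound over $r$ is at most $C\sum_kP_{k+\mathrm i}(u)$. These two bounds define $\mu$. ∎

We can now compare the gas on the staircase with the gas on a flat floor. For a configuration $(u_i)$ let $H$ be a primitive of $\sum\delta_{u_i}-1$, and let $h_0$ be its bounded harmonic extension to $\mathcal H$. Then $q=1+\partial_uh_0$. For a clear configuration let $h$ be the bounded harmonic function on $\mathcal D$ with boundary values $H(\operatorname{Re}w)$. It is constant on each face. Define

$$W=\lim_{r\to0}\Big[\pi\int_{\mathcal D_r}|\nabla h|^2+N\ln\frac{2\pi r}N\Big],$$

where $\mathcal D_r$ is $\mathcal D$ without the half-discs of radius $r$ around the particles. Define $W_0$ in the same way from $h_0$ and $\mathcal H$. Green's formula and the conformal invariance of the Dirichlet integral give

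$$W_0=\sum_{i\ne l}g(u_i-u_l),\qquad W+\sum_i\ln T'(u_i)=\sum_{i\ne l}g(x_i-x_l)-2\sum_i\phi(x_i)+2V_1 .$$

Let $\varphi=\sum_ig(\cdot-x_i)-\phi$. By Eq. (6),

$$\sum_i\ln T'(u_i)=-V+L,\qquad L=\sum_\zeta\gamma_\zeta\varphi(\zeta).$$

Note that $\sum\lambda_jn_j=2V_1$. On the event defining $E_\beta$ we may therefore give each particle of $I_j$ the weight $e^{\beta\lambda_j}$ and divide by $e^{2\beta V_1}$. For a lower bound we keep only clear configurations. For an upper bound we let every particle range over all arcs with $n_j>0$, and apply Eq. (8) to one variable after another. The substitution $x_i=T(u_i)$ then gives

$$\mathbb E\big[Y;\text{clear},\ H\text{ equal at all cuts}\big]\le e^{\beta V_1+(1-\theta)V}E_\beta\le\mathbb E\big[Ye^{\int q\,d\mu};\text{clear}\big].\tag{10}$$

Here $Y=\exp[-\theta(W-W_0)+(1-\theta)L]$, and under $\mathbb E$ the $u_i$ form an unconditioned circular $\beta$-ensemble.

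Both main terms have now appeared, and it remains to estimate $Y$. The following fact makes the estimate uniform in the shape of the staircase.

**Lemma 3.** *Let $f$ have finite Dirichlet integral on $\mathcal D$ and be constant on each face. Then there is $f_0$ on $\mathcal H$ with $f_0(u,0)=f(u,v(u))$ and $\int|\nabla f_0|^2\le9^{m+1}\int|\nabla f|^2$. It vanishes on every vertical line on which $f$ does. If $f=0$ above a height $y_1\ge2V$, then $f_0=0$ above $y_1+V$.*

*Proof.* If there are faces, take a lowest stretch of floor $J\times\{v\}$ between two consecutive faces. Both faces rise from it. Let $\ell\le 2V$ be the length of the shorter one. Remove the rectangle $J\times(v,v+\ell)$ from the domain, and add to $f$ the function

$$\tilde f(u,v+\ell+y)=f(u,v+y)-f(u,v+\ell-y),\qquad u\in J,\quad 0<y<\ell/2 .$$

This function vanishes on the sides and the top of its rectangle, so it can be extended by zero. Its Dirichlet integral is at most twice that of $f$ over the removed rectangle.

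The sum $f+\tilde f$ takes the old floor values on the new floor, and the Dirichlet integral has at most tripled. At least one face has disappeared. After at most $2m+2$ such operations the floor is flat, and we translate it to height zero. The statements about vanishing follow from the construction. ∎

Put $\tau(u)=\sigma(d(u)-\frac1{32})_+$ and $\Omega=\{0<y\le\tau(u)\}$. Thus $\Omega$ consists of one triangle over each step, and we call the graph of $\tau$ the *roof*. Let

$$\Sigma(u,y)=\Big(u,\ y+\frac1{2y}\int_{u-y}^{u+y}v\Big).$$

Choose $\Lambda\le D^C$ larger than a sufficiently large constant times $1+V+{}$the longest gap. By the pigeonhole principle we may require that no triangle has height in $[\Lambda,6\Lambda]$.

The map $\Sigma$ sends $\{y<d(u)\}\cup\{y\ge\Lambda\}$ injectively into $\mathcal D$. It is a translation on each component of $\{y<d(u)\}$. For $y\ge\Lambda$ its differential is $1+O(V/y)$. Let $\mathcal O=\mathcal D\setminus\Sigma(\Omega)$ and

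$$A=\int_{\mathcal O\setminus\Sigma(\{y\ge6\Lambda\})}|\nabla h|^2 .$$

For small constants $\delta$ and $c_*$, fixed below, put $\tau_1=\max(\tau,\delta)$ and define on $\mathcal H$

$$\kappa=(1-c_*)\min(1,6\Lambda/y)\,\mathbf 1_{y>\tau_1(u)},\qquad M(f)=\int\kappa|\nabla f|^2,$$

$$Q(f)=\sup_\chi\Big[\int\kappa|\nabla(f+\chi)|^2-\int|\nabla\chi|^2\Big].$$

The supremum is over functions of finite Dirichlet integral that vanish at $y=0$. Then $Q$ is a quadratic form, and

$$M\le Q\le M/c_*,\qquad Q(f)\le(1-c_*)\int|\nabla f|^2\ \text{ for harmonic }f,\qquad\int\frac{\kappa}{y^2}\le C\ln D.\tag{11}$$

The first bounds follow by taking $\chi=0$ and by maximizing the integrand pointwise. The second holds because $\nabla f$ and $\nabla\chi$ are orthogonal. The third holds because $\{u:\tau_1(u)<y\}$ has length at most $Cy$ and is empty for $y\le\delta$.

**Lemma 4.** *For suitable $\delta$ and $c_*$, depending only on $m$, every clear configuration satisfies*

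$$W-W_0\ge\pi\big[A/2-1-Q(h_0)\big],\qquad|L|\le C\sqrt{(1+A)\ln D}.\tag{12}$$

*Proof.* Define $R_x$ like $R$, with $\sum\delta_{x_i}$ in place of $\rho$. Then $|\nabla\varphi|=\pi|R_x-R|$ and $|\nabla h|\circ\Theta=|R_x/R-1|$. If $|z-z_0|\le C\operatorname{Im}z_0$ and all $|z-x_i|\ge c\operatorname{Im}z_0$, then

$$|R_x(z)-R_x(z_0)|\le\frac1\pi\sum_{i\in\mathbb Z}\frac{|z-z_0|}{|z-x_i||z_0-x_i|}\le C\operatorname{Re}R_x(z_0).\tag{13}$$

We construct a function $\tilde h$ on $\mathcal H$ with boundary values $H$. On $\Omega\cup\{y\ge6\Lambda\}$ let $\tilde h=h\circ\Sigma$.

In the thin layer $\tau(u)<y<\delta$ let $\tilde h(u,y)=h(\Sigma(u,\tau(u)))$, with $\delta\le\sigma/64$. Where $d<\frac1{32}$ its gradient has length one. In the rest of the layer $d\le\frac3{64}$. There Koebe's theorem lets us apply Eq. (13), with $z_0$ the image under $T$ of the point of the same strip at height $\frac12$ and horizontal distance $\frac12$ from the cut. The mean value inequality at that point gives $|\nabla\tilde h|^2\le C(1+A)$. We fix $\delta$ so that the layer contributes at most $(1+A)/4$ to the Dirichlet integral.

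It remains to fill the region $\tau_1<y<6\Lambda$. Over each component of $\{u:\tau<6\Lambda\}$, the set $\{\max(\tau,\Lambda)<y<2\Lambda\}$ is a single trapezoid or a full band, of diameter at most $C\Lambda$. Let $\bar h$ be the mean of $h\circ\Sigma$ over it. Let $\eta(y)=\min(1,(2-y/\Lambda)_+)$, and transfer it to $\mathcal O$ by $\Sigma$, with value one below $\Sigma(\{y=\Lambda\})$.

By Poincaré's inequality, $\eta(h-\bar h)$ has Dirichlet integral at most $CA$ on $\mathcal O$. The bi-Lipschitz shear $y\mapsto y-\tau(u)$ turns it into a function $f$ on $\mathcal D$, to which Lemma 3 applies. Put

$$\tilde h=f_0(u,y-\tau_1(u))+\bar h+(1-\eta)(h\circ\Sigma-\bar h)\qquad(\tau_1<y<6\Lambda).$$

The function $f_0$ vanishes above $4\Lambda$ and wherever $\tau\ge2\Lambda$, so the pieces of $\tilde h$ fit together. This last piece has Dirichlet integral at most $C_1A$, with $C_1\ge1$. We take $c_*=1/(4C_1)$.

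For $y>\max(6\Lambda,\tau)$ the relative distortion $O(V/y)$ caused by $\Sigma$ is at most $\kappa$. Adding the regions, with integrals renormalized at the particles as before, we find

$$W/\pi\ge A/2-1+\int(1-\kappa)|\nabla\tilde h|^2 .$$

The difference $\chi=\tilde h-h_0$ vanishes at $y=0$ and is smooth near the particles. Hence $\int|\nabla\tilde h|^2=W_0/\pi+\int|\nabla\chi|^2$, and the first inequality follows.

For the second, recall that the exponents of each gap sum to zero. So we need only bound $\varphi(\zeta)-\varphi(\zeta')$ for two zeros or poles belonging to the same gap. By Eq. (5) there is $y_0=D^{-C}$ such that all $|x_i-\zeta|\ge y_0$, and such that $y_0|R(\zeta+\mathrm iy_0)|$ and $\int_0^{y_0}|R(\zeta+\mathrm iy)|\,dy$ are at most one. Then

$$|\varphi(\zeta)-\varphi(\zeta+\mathrm iy_0)|\le\pi+\pi y_0\operatorname{Re}R_x(\zeta+\mathrm iy_0)\le C+y_0|\nabla\varphi(\zeta+\mathrm iy_0)|.$$

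Join $\zeta+\mathrm iy_0$ to $\zeta'+\mathrm iy_0$ by two vertical segments and a horizontal segment over the gap, at height $\max(1,|\zeta-\zeta'|)$. This path has hyperbolic length at most $C\ln D$. By Eq. (7), the disc of radius $\frac12\operatorname{Im}z$ about any point $z$ of the path is mapped by $\Theta$ into the region defining $A$. The mean value inequality gives $\int\operatorname{Im}z\,|\nabla\varphi|^2|dz|\le CA$ along the path, and $y_0|\nabla\varphi|\le C\sqrt A$ at its ends. The Cauchy–Schwarz inequality completes the proof. ∎

The constant $c_*$ may be very small. We therefore need an exponential moment of $Q(h_0)$ with the exact Gaussian constant.

**Lemma 5.** *For some $c>0$ we have $\mathbb E\,e^{(1+c)\pi\theta Q(h_0)}\le D^C$. For each $t>0$, $\mathbb E\,e^{tq(w)}$ is bounded uniformly in $N$ and in $y\ge\frac18$.*

*Proof.* We use two published results, both valid for every $\beta>0$.

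(a) Let $\alpha_l$, $l\ge0$, be independent and rotation invariant, with $|\alpha_l|^2$ of law $\mathrm{Beta}(1,\theta(l+1))$. Let $\alpha_*$ be independent of them and uniform on the unit circle. Define $\Phi_0=\Phi_0^*=1$, $\Phi_{l+1}=Z\Phi_l-\bar\alpha_l\Phi_l^*$ and $\Phi_{l+1}^*=\Phi_l^*-\alpha_lZ\Phi_l$. Then $X_N=\Phi_{N-1}^*-\alpha_*Z\Phi_{N-1}$ has the law of $\prod_i(1-Ze^{-2\pi\mathrm iu_i/N})$ [19]; see also Ref. [16], Sec. 1.2.

(b) As $N\to\infty$, the traces $\sum_ie^{2\pi\mathrm ilu_i/N}$, $l\ge1$, converge with all joint moments to independent complex Gaussian variables of variance $l/\theta$ [20].

Take $Z=e^{2\pi\mathrm iw/N}$. Up to a constant, $h_0=-\pi^{-1}\operatorname{Im}\ln X_N$. Put $\psi=-\pi^{-1}\operatorname{Im}\ln\Phi^*_{N-1}$. Since $|\Phi_l/\Phi_l^*|\le1$ in the unit disc, the harmonic function $h_0-\psi$ has oscillation at most one. Hence $|\nabla(h_0-\psi)|\le C/y$.

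Rotation invariance shows that, for $N'\ge N$, the function $\ln\Phi_{N-1}^*$ is the conditional expectation of $\ln X_{N'}$ given $\alpha_0,\dots,\alpha_{N-2}$. Let

$$\Gamma=(2\pi\theta)^{-1/2}\sum_l\mathcal N_le_l ,$$

where the $\mathcal N_l$ are independent standard Gaussians and $(e_l)$ is the Fourier basis of harmonic functions on $\mathcal H$, orthonormal for the Dirichlet integral. Jensen's inequality and (b), with $N'\to\infty$, give $\mathbb E\,\mathcal G(\psi)\le\mathbb E\,\mathcal G(\Gamma)$ for every convex Lipschitz function $\mathcal G$ of finitely many Fourier coefficients. Monotone approximation and Fatou's lemma extend this to $e^{tQ(f)}$ and $e^{t\partial_uf(w)}$.

We have $\sum_l|\nabla e_l|^2\le C/y^2$, which proves the statement about $q$. By Eq. (11), the eigenvalues $q_l$ of $Q$ on harmonic functions lie in $[0,1-c_*]$ and have sum at most $C\ln D$. Therefore

$$\mathbb E\,e^{(1+c_*)\pi\theta Q(\psi)}\le\prod_l\big(1-(1+c_*)q_l\big)^{-1/2}\le D^C .$$

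Finally, $\sqrt Q$ is a seminorm and $Q(h_0-\psi)\le C\ln D$. So $(1+c_*/2)Q(h_0)\le(1+c_*)Q(\psi)+C\ln D$. ∎

Eq. (12) gives $\ln Y\le\pi\theta Q(h_0)+C\ln D$. Hölder's inequality, Jensen's inequality for $\mu$, and Lemma 5 bound the right side of Eq. (10) by $D^C$. This proves the upper bound in Eq. (3).

For the lower bound we must keep the field $h_0$ small above every cut. Put $K=\ln D+\ln\ln(3+n)$ and normalize $H(0)=0$.

**Lemma 6.** *With probability at least $e^{-CK}$, all $d(u_i)\ge\frac14$, and every cut $k$ satisfies $H(k)=0$ and $|h_0(k+\mathrm i2^l)|\le C$ for all integers $l$ with $1\le2^l\le4\Lambda$.*

*Proof.* Label the periodic configuration increasingly, with $u_{i+N}=u_i+N$, and put $\xi_i=u_i-i+\frac12$. Let $\mathbb P'$ be the normalized Gibbs weight on the convex set of labelled configurations with $|\xi_0|\le\frac12$. Since $[-1,0]$ contains one point on average, $\mathbb P'$ agrees with $\mathbb P$ on events that force $-1<u_0<0<u_1$.

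The measure $\mathbb P'$ is log-concave. Under it $\xi_0$ is uniform and independent of the spacings, whose law is cyclically invariant. In particular $\mathbb E'\xi_i=0$.

Let $\ell_{il}$ be the length of the arc from $u_i$ to $u_l$ that contains fewer spacings, and let $|i-l|_N$ be the number of these spacings. Log-concavity gives $\mathbb E'\ell_{il}^2\le C|i-l|_N^2$. For $\sum c_i=0$, the Brascamp–Lieb inequality [21] bounds the variance by the expected inverse Hessian form, so that

$$\mathbb E'\Big(\sum c_i\xi_i\Big)^2\le\mathbb E'\sup_b\Big[2\sum c_ib_i-\beta\sum_{i<l}\frac{(b_i-b_l)^2}{\ell_{il}^2}\Big].$$

By Thomson's principle the supremum is a minimum over flows of linear functions of the $\ell_{il}^2$. It is thus concave in them, and we may replace them by their means. Fourier transformation then gives

$$\mathbb E'\Big(\sum c_i\xi_i\Big)^2\le C\sum_{0<|l|\le N/2}\frac{|\hat c(2\pi l/N)|^2}{|l|},\qquad\hat c(t)=\sum_ic_ie^{\mathrm i t i}.\tag{14}$$

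In particular $\mathbb E'(\xi_i-\xi_l)^2\le C\ln(2+|i-l|)$. Define

$$\Xi(k,y)=\sum_{i\in\mathbb Z}\xi_i\int_{i-1}^iP_{k+\mathrm iy},\qquad\Psi_k=\sum_{i\in\mathbb Z}\frac{(\xi_i-\xi_k)^2}{(1+|i-k|)^2}.$$

Then $\mathbb E'\Psi_k\le C$ and $\mathbb E'(\Xi(k,1)-\xi_k)^2\le C$. For $y\ge1$, Poisson summation shows that the coefficients of $\Xi(k,2y)-\Xi(k,y)$ satisfy $|\hat c(t)|\le Cy|t|e^{-y|t|}$ on $[-\pi,\pi]$. By Eq. (14), this difference also has bounded second moment.

Let the vector $X$ list $\xi_{k+1}$, $\xi_k$ and the $\Xi(k,2^l)$, $1\le2^l\le4\Lambda$, for all cuts $k\in[0,n]$. It is linear in $\xi$, and each $\Psi_k$ is convex. Marginals of log-concave functions are log-concave [21]. Hence so is

$$f(t,t')=\mathbb P'\big(|X-t|_\infty\le\tfrac14,\ \Psi_k\le t'_k+\tfrac14\text{ for all }k\big).$$

We apply Jensen's inequality at the barycenter, in the manner of Ref. [22]:

$$\ln f(0,\mathbb E'\Psi)\ge\mathbb E'\ln f(X,\Psi)\ge-\mathcal S .$$

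Here $\mathcal S$ is the Shannon entropy of $(\lfloor4X\rfloor,\lfloor4\Psi\rfloor)$. The second inequality holds because the event defining $f(t,t')$ contains the rounding cell of $(t,t')$.

An integer variable $\nu$ has entropy at most $C+\ln(1+\mathbb E'|\nu|)$. Our rounded vector is determined by the $\lfloor4\xi_k\rfloor$, whose second moments are at most $C\ln(2+n)$, and by $O(\ln D)$ variables with bounded absolute means. These are the $\lfloor4\Psi_k\rfloor$ and the successive differences in each list. So $\mathcal S\le CK$.

With probability at least $e^{-CK}$ we therefore have $|X|_\infty\le\frac14$ and all $\Psi_k\le C$. Then $u_k\le k-\frac14$ and $u_{k+1}\ge k+\frac14$, which gives the first two assertions.

For the last assertion we compare with the lattice $\xi=0$, for which $|H|\le\frac12$. At $w=k+\mathrm iy$, $y\ge1$, this gives

$$|h_0(w)+\Xi(k,y)|\le\frac12+\sum_{i\in\mathbb Z}\Big|\int_{i-1/2}^{u_i}P_w-\xi_i\int_{i-1}^iP_w\Big|\le\frac12+C\sum_{i\in\mathbb Z}\frac{1+\xi_i^2}{|w-i|^2}.$$

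For $|\xi_i|\le|w-i|/4$ we used $|P_w'(u)|\le C|w-u|^{-2}$. Otherwise the summand is at most $1+C|\xi_i|/|w-i|$. The right side is at most $C(1+\xi_k^2+\Psi_k)\le C$. ∎

By Lemma 5 and Markov's inequality, we may add the condition $Q(h_0)\le C'K$ to the event of Lemma 6 and keep half of its probability. We estimate $Y$ on this smaller event.

Take a cutoff $\eta_1$ with $|\nabla\eta_1|\le C/y$. Let it equal one where $y\le d/2$ or $y\ge2\Lambda$, and zero where $d\le y\le\Lambda$. Since $H$ vanishes at the cuts, the function $(\eta_1h_0)\circ\Sigma^{-1}$, extended by zero, has the same boundary values on $\mathcal D$ as $h$. The Dirichlet principle gives

$$W-W_0\le C\int_{d/2<y<2\Lambda}\Big(|\nabla h_0|^2+\frac{h_0^2}{y^2}\Big)+CM(h_0).$$

Consider first the part $y<\frac1{100}$ of the region of integration. There Eq. (13), applied to the $u_i$, gives $|\nabla h_0|^2\le C(1+M(h_0))$. Since $h_0(k)=0$, the same bound holds for $h_0^2/y^2$.

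Divide the rest into dyadic pieces above the cuts. On each piece, interior estimates for harmonic functions bound $\int h_0^2/y^2$ by a constant times the sum of $h_0(k+\mathrm i2^l)^2$ and the Dirichlet integral over a larger piece of comparable size, on which $\kappa\ge\frac12$. The larger pieces have bounded overlap. Hence

$$W-W_0\le C\ln D+CM(h_0)\le CK .$$

Eq. (12) now gives $A\le CK$, and then $|L|\le CK$. So $Y\ge e^{-CK}$ on an event of probability at least $e^{-CK}$. The left inequality of Eq. (10) proves the lower bound in Eq. (3).

Finally, fix the walls and $n_1,\dots,n_m$, and let $N\to\infty$. The probabilities converge [11], because $\mathrm{Sine}_\beta$ almost surely has no point at a wall. For large $N$ the parameter $D$ is at most twice its value for $N=\infty$.

By Eq. (5) the $p_j$ are bounded, so they converge along a subsequence. Since $\sum p_j=0$, we have $\rho-1=O(x^{-2})$ for large $|x|\le N/2$, uniformly in $N$. Together with Eq. (5), this shows that $\rho$, $\phi$, $V_1$ and $V$ converge to the corresponding quantities on the line. The constraints and Eq. (4) pass to the limit.

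So does the inequality $\phi\ge\lambda_j$ on each occupied $I_j$, including the exterior $I_0$, with equality where $\rho>0$. For finite $N$ it follows from the shape of $\phi$ in the gaps. For any other admissible $\rho'$ we thus have $\int\phi(\rho'-\rho)\ge0$, while the logarithmic energy of the neutral charge $\rho'-\rho$ is positive. The limit is therefore the unique minimizer, and the theorem is proved. ∎

Let us see what the result says for $\mathrm{Sine}_\beta$. The potential $\phi$ has compact support, and $R-1=-\pi^{-2}\int\phi(x)(x-z)^{-2}dx$. Comparing the coefficients of $z^{-2}$ gives $\int\phi=-\frac{\pi^2}2\sum p_ja_j$. Hence

$$V_1=\frac12\sum_{j=1}^m\lambda_jn_j+\frac{\pi^2}4\sum_{j=0}^mp_ja_j ,\tag{15}$$

where empty intervals contribute nothing to the first sum. The numbers $n_j$, $\lambda_j$ and $V$ are integrals of the square root in Eq. (4) over the sets $B_j$ and the gaps.

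For one interval $(-t,t)$, Eq. (4) becomes $\rho=\operatorname{Re}\sqrt{(x^2-b^2)/(x^2-t^2)}$. The quantity $V$ is the voltage between the interval and its exterior, and

$$V_1=\frac{\pi^2}4(t^2-b^2)+\operatorname{sgn}(n-s)\frac{Vn}2 .$$

These are the formulas of Ref. [2], except that the first term of its Eq. (21) is printed without the factor $1-b^2/t^2$. Thus Eq. (1) holds for all $\beta>0$, $n\ge0$ and $s\ge1$, with the error $O(\ln(2+|n-s|)+\ln\ln(3+s))$.

For several intervals, take walls $sa_j$ with the $a_j$ fixed, and integers $n_j=s\nu_j$ with the $\nu_j$ bounded. By scaling,

$$\ln E_\beta=-\beta s^2V_1(a,\nu)-(1-\beta/2)\,s\,V(a,\nu)+O(\ln s).$$

The error remains uniform when a gap closes or an occupation number falls to zero.

To summarize, we have proved the Coulomb fluid formula for the joint law of eigenvalue counts in any fixed number of adjacent intervals, for the circular $\beta$-ensemble and for $\mathrm{Sine}_\beta$. The voltage of the one-interval formula is replaced by half the total variation of the potential, and the error has the best possible order. We have not determined the coefficients of the logarithmic terms, nor the dependence of $C$ on $m$ and $\beta$.

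---

[1] F. J. Dyson, J. Math. Phys. **3**, 157 (1962).

[2] M. M. Fogler and B. I. Shklovskii, Phys. Rev. Lett. **74**, 3312 (1995). Equation numbers refer to the preprint of October 1994.

[3] F. J. Dyson, "The Coulomb fluid and the fifth Painlevé transcendent," in *Chen Ning Yang: A Great Physicist of the Twentieth Century* (International Press, 1995).

[4] B. Valkó and B. Virág, Ann. Probab. **38**, 1263 (2010).

[5] J. Liu and L. Zhang, arXiv:2612.43767. For $n=0$ see also "Gap probabilities for the circular β-ensemble," arXiv:2612.48946.

[6] D. Holcomb and B. Valkó, arXiv:1311.2981 and arXiv:1506.07117.

[7] A. Nikeghbali, arXiv:2612.45702, Corollary 8.2.

[8] H. Widom, arXiv:hep-th/9405010; P. Deift, A. Its and X. Zhou, Ann. Math. **146**, 149 (1997); B. Fahs and I. Krasovsky, arXiv:2003.08136; C. Charlier, arXiv:1906.11079.

[9] R. Chhaibi, P.-L. Méliot, J. Najnudel and A. Nikeghbali, arXiv:2611.02205.

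[10] G. Borot and A. Guionnet, arXiv:1303.1045.

[11] R. Killip and M. Stoiciu, Duke Math. J. **146**, 361 (2009); B. Valkó and B. Virág, Invent. Math. **177**, 463 (2009); F. Nakano, J. Stat. Phys. **156**, 66 (2014).

[12] E. Sandier and S. Serfaty, Probab. Theory Relat. Fields **162**, 795 (2015).

[13] M. Shcherbina, J. Math. Phys. **55**, 043504 (2014); F. Bekerman, A. Figalli and A. Guionnet, Commun. Math. Phys. **338**, 589 (2015).

[14] V. A. Marchenko and I. V. Ostrovskii, Mat. Sb. **97**, 540 (1975).

[15] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields* (Springer, 1997), and the work of Mhaskar and Saff described there.

[16] R. Chhaibi and J. Najnudel, arXiv:1904.00578.

[17] K. Courteaut and K. Johansson, arXiv:2304.09726; K. Johansson and F. Viklund, arXiv:2309.00308.

[18] P. Deift, T. Kriecherbauer and K. T.-R. McLaughlin, J. Approx. Theory **95**, 388 (1998).

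[19] R. Killip and I. Nenciu, Int. Math. Res. Not. **2004**, 2665, Theorem 1 and Proposition B.2.

[20] T. Jiang and S. Matsumoto, Ann. Probab. **43**, 3279 (2015).

[21] A. Prékopa, Acta Sci. Math. (Szeged) **34**, 335 (1973); H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).

[22] M. Fradelizi, Arch. Math. **69**, 515 (1997).
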